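\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\yt}{\widehat y^{(t)}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\allowdisplaybreaks

\title{In-Context Ridge Regression on Unseen Prompts:\\ Tight Size Laws for One-Layer Transformers}
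\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer softmax transformer can be trained to perform ridge regression over an unknown representation with as many heads as examples, provided that every prompt contains the same tokens. This paper determines what happens when the tokens of each prompt are drawn afresh from the dictionary. For a random representation with $m$ basis functions and proportionally many examples, we prove an exact law. For every non-integer $\kappa>0$, the best attention layer with $m^\kappa$ heads has the limiting loss of the best $\lceil\kappa\rceil$-step gradient method, and every near-optimal layer outputs the prediction of that method. The law allows arbitrary token embeddings, label-dependent scores of size $m^{o(1)}$, and values as large as $\exp(m^{o(1)})$. Coming within $\varepsilon$ of ridge regression therefore takes $m^{\Theta(\log(1/\varepsilon))}$ heads, and gradient descent succeeds with that many. If a hidden layer with ReLU or any other Lipschitz activation follows the attention, and no example receives more than a polynomially small share of attention, size $m^{\Omega(\sqrt{\log(1/\varepsilon)})}$ is necessary. A ReLU construction matches this exponent up to a constant factor. In neither model does any polynomial size reach the Bayes loss.
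\end{abstract}

\tableofcontents

\section{Introduction}

A pretrained transformer can infer a function from a few labeled examples placed in its prompt. Since \cite{garg}, regression has been the standard test of this ability, known as in-context learning (ICL). Under a Gaussian prior the ideal in-context learner is ridge regression, and deep transformers can implement it \cite{akyurek,bai}, also on top of a nonlinear representation \cite{guo}.

For a single layer the literature offers two pictures. On random prompts, the best linear attention layer takes one gradient step \cite{ahn,mahankali,zhang}, and trained multi-head softmax layers behave much the same way \cite{he}. In contrast, Yang, Huang, Liang and Chi \cite{yang} proved that one softmax layer trained by gradient descent (GD) learns full ridge regression over an unknown representation, and so predicts the labels of tokens absent from the prompt. For prompts of length $N$ they need only $N$ heads.

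The two pictures are compatible because every prompt in \cite{yang} contains the same $N$ tokens. Only the labels vary, so the inverse Gram matrix can be stored in the weights. Once the tokens vary, the inverse has to be computed in context. This leads to our first question:
\begin{center}
\textit{Can one layer perform ridge regression on prompts it has never seen, and how large must it be?}
\end{center}
The same work asks which function, or template, a transformer prefers when the examples do not determine one. If ridge regression is out of reach, this question needs a new answer:
\begin{center}
\textit{With a given number of heads, which template does the best transformer choose, and how good is it?}
\end{center}

\subsection{Our contributions}

We answer both questions for a random representation with $m$ basis functions and $N\asymp m$ examples. Let $\RR_t$ be the limiting loss of the best $t$-step gradient method. It decreases geometrically to the Bayes loss $\RR_\infty$.

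\begin{itemize}
\item We prove an exact exchange rate between heads and gradient steps (Theorem~\ref{thm:heads}). An attention layer reaches $\RR_t$ with $O(m^{t-1})$ heads, and cannot improve on $\RR_t$ until it has about $m^t$ heads. For bounded scores and polynomially bounded values, each threshold is located within a factor $\log^2m$. Between thresholds, every near-optimal layer outputs the same early-stopped form of ridge regression.

\item For the architecture of \cite{yang} itself, with no constraint on its key-query matrices, we show that excess loss $\varepsilon$ takes $m^{\Theta(\log(1/\varepsilon))}$ heads. GD from a small Gaussian initialization attains this order (Theorem~\ref{thm:source}).

\item We determine what a multilayer perceptron (MLP) after the attention adds (Theorem~\ref{thm:block}). With diffuse attention, a block of size $m^\kappa$ is worth $\Theta(\kappa^2)$ gradient steps. The lower bound covers every Lipschitz activation, including ReLU.
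\end{itemize}

The lower bounds hold on average over prompts and at constant accuracy. They apply to every training method, even one that knows the representation. To our knowledge they are the first superpolynomial lower bounds for in-context regression by one-layer softmax transformers with unrestricted token embeddings. Table~\ref{tb} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Reference & model & prompt tokens & predictor & size\\ \midrule
\cite{ahn,mahankali,zhang} & linear attention & random & one gradient step & one head\\
\cite{he} & softmax attention & random & one debiased step & two heads\\
\cite{yang} & softmax attention & fixed & ridge regression & $N$ heads suffice\\
Theorem~\ref{thm:heads} & softmax attention & random & $t$ steps & $m^{t-1\pm o(1)}$ heads\\
Theorem~\ref{thm:block} & diffuse attention and MLP & random & $t$ steps & $m^{\Theta(\sqrt t)}$\\
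\bottomrule
\end{tabular}
\caption{In-context regression with one layer. In the last two rows the size is necessary and sufficient.}\label{tb}
\end{table}

\subsection{Related work}

\paragraph{Lower bounds for attention.} Many lower bounds simulate a transformer by a communication protocol \cite{sanford,peng,chenpengwu}, and so cannot exceed the bit length of the input. Hsu \cite{hsu} and Rajaraman, Sundaram and Tesfaye \cite{rajaraman} show that parity needs linearly many heads. The latter obtain exponential bounds for random functions by counting, and ask for an explicit hard function. Their bounds allow arbitrary weights, whereas ours for attention layers depend logarithmically on the size of the values. Exponential lower bounds are known for the number of low-rank heads \cite{amsel} and for the feature dimension of kernel attention \cite{opazo}. We restrict neither rank nor dimension. Our staircase resembles that of random feature models \cite{ghorbani}, but here all weights are free.

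\paragraph{Sources of the techniques.} The recursion for $\RR_t$ is known from reduced-rank linear detection \cite{honig} and from the theory of first-order methods \cite{celentano}. The link between Marchenko--Pastur orthogonal polynomials and paths is classical \cite{feldheim}. Self-avoiding paths were combined with color coding \cite{alon} in \cite{hopkins}. The rank method for iterated matrix products goes back to \cite{nisan}, and a square-root exponent appears for shallow algebraic circuits in \cite{lst}. Those results concern exact computation of formal polynomials. Cauchy kernels are known to have low numerical rank \cite{beckermann}. The use of box norms against a nonlinear gate on top of low-degree terms comes from \cite{bns,hastad}, and multiparty bounds for interleaved products appear in \cite{gowers}. What we add is a reduction of the optimal ICL loss to correlation with a single path polynomial, a box norm estimate for that polynomial whose exponent loses only a linear factor in the number of parties, and matching softmax constructions.

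\paragraph{Notation.} Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. All limits are as $m\to\infty$, and a predictor means a sequence of predictors indexed by $m$. Implicit constants may depend on fixed parameters such as $\alpha,\tau,t,\kappa,\gamma$. An event is \emph{negligible} if its probability is $O(m^{-c})$ for every $c$.

\section{Problem Setup}

\paragraph{Regression with a representation and random prompts.} The dictionary consists of $K\ge m^3$ distinct tokens $\vv_1,\dots,\vv_K$. Their representations $f(\vv_k)$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. The map $f$ is drawn once, and \emph{the parameters of the transformer may depend on it arbitrarily}.

For each prompt we draw $k_0,k_1,\dots,k_N$ independently and uniformly from $[K]$, where $N/m\to\alpha\in(0,\infty)$. The token $\vv_{k_0}$ is the query. With $\vx_i=f(\vv_{k_i})$ and a fixed $\tau>0$, the labels are
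\begin{equation}
y_i=\vl^\top\vx_i+\sqrt\tau\,\xi_i\quad(i\in[N]),\qquad \vl\sim\mathcal N(\bm 0,\mI_m),\quad \vxi\sim\mathcal N(\bm 0,\mI_N),
\end{equation}
and all these draws are independent. A predictor $F$ is a function of $(f,k_0,\dots,k_N,\vy)$. Its loss, averaged over everything including $f$, is
\[
\LL(F)=\E\,(F-\vl^\top\vx_0)^2 .
\]
Let $\mX\in\R^{N\times m}$ have rows $\vx_1,\dots,\vx_N$, and let $\mS=\mX^\top\mX$. The loss is minimized by ridge regression, $\widehat y^\star=\vx_0^\top(\mS+\tau\mI)^{-1}\mX^\top\vy$.

For predictors linear in $\vy$, only second moments of the labels matter. For them the loss is unchanged under the prior and noise model of \cite{yang}, with fresh noise for each example and with our $\tau$ in place of their $m\tau$.

\paragraph{Attention layers.} A head outputs
\begin{equation}\label{eq:head}
\frac{\sum_{i=0}^N e^{z_i}u_i}{\sum_{i=0}^N e^{z_i}} .
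\end{equation}
For $i\ge1$, the score $z_i$ and the value $u_i$ are arbitrary measurable real functions of $(i,k_i,y_i,k_0)$. The term $i=0$ depends only on $k_0$. It accounts for attention to the query or to a sink, and is removed by taking $z_0=-\infty$. An \emph{attention layer} is a sum of $H$ heads. This covers any embedding, positional encoding, tokenwise preprocessing, head dimension, residual connection and linear readout.

Two numbers $W,J\ge1$ measure the scale of a layer. Both refer only to labels with $|y_i|\le\log m$.
\begin{itemize}
\item The layer has \emph{magnitude} $W$ if all values satisfy $|u_i|\le W$.
\item It has \emph{score range} $J$ if, for each head and query, the possible scores of prompt positions are covered by $J$ intervals of length one. For example, scores in $[-B,B]$ have range at most $2B+1$.
\end{itemize}
The model of \cite{yang}, applied to the token matrix $\bm V=(\vv_{k_1},\dots,\vv_{k_N})$, is the special case
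\begin{equation}\label{eq:source}
F=\sum_{h=1}^H w_{h,k_0}\big\langle\vy,\ \mathsf{softmax}(\bm V^\top\mQ_h\vv_{k_0})\big\rangle .
\end{equation}

\paragraph{Transformer blocks.} A \emph{block} applies a hidden layer after the attention:
\begin{equation}\label{eq:block}
F=\sum_{j=1}^M\phi_j(A_j).
\end{equation}
Here $A_1,\dots,A_M$ are attention layers of magnitude $W$ that share the scores of their $H$ heads. Each $\phi_j:\R\to\R$ may depend on the query, is $W$-Lipschitz, and satisfies $|\phi_j(0)|\le W$. The \emph{size} of the block is $\max\{H,M,W\}$. In a ReLU block each $\phi_j(z)$ is $c_j\max\{z-b_j,0\}$ or a constant.

\section{Theoretical Analysis}

\subsection{Heads and gradient steps}

\paragraph{The benchmark.} After $t$ gradient steps on the ridge objective from zero, with any fixed step sizes and momentum, the prediction is $\vx_0^\top \pi(\mS)\mX^\top\vy$ for a polynomial $\pi$ of degree less than $t$. We call every predictor of this form, with $\pi$ independent of $m$, a \emph{$t$-step method}. To describe the best one, put
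\begin{equation}\label{eq:R}
\RR_0=1,\qquad \RR_t=\frac{\tau+\RR_{t-1}}{\alpha+\tau+\RR_{t-1}} .
\end{equation}
Define $\vp_s\in\R^N$ and $\vq_s\in\R^m$ by
\begin{equation}\label{eq:rec}
\vp_{-1}=\bm 0,\quad\vq_0=\vx_0,\qquad \vp_s=\mX\vq_s-\vp_{s-1},\qquad \vq_{s+1}=\mX^\top\vp_s-\alpha\vq_s .
\end{equation}
For a given $t\ge1$, let $c_{-1}=1$ and $c_s=c_{s-1}/(\alpha+\tau+\RR_{t-1-s})$ for $0\le s<t$. Then
\begin{equation}\label{eq:yt}
\yt=\langle\vb_t,\vy\rangle,\qquad \vb_t=\sum_{s=0}^{t-1}(-1)^sc_s\vp_s,
\end{equation}
is a $t$-step method. The following facts are essentially known \cite{honig,celentano}. We prove them because we need the identities behind them.

\begin{prop}[The best $t$-step method]\label{prop}
We have $\LL(\yt)\to\RR_t$, and no $t$-step method has a smaller limiting loss. The sequence $\RR_t$ decreases strictly to $\RR_\infty=\lim\LL(\widehat y^\star)$. With constants depending only on $\alpha,\tau$,
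\[
\RR_t-\RR_\infty\asymp\rho^t,\qquad \rho=\frac{\alpha}{(\alpha+\tau+\RR_\infty)^2}<1 .
\]
\end{prop}
\begin{proof} See Appendix~\ref{app:reduction}. \end{proof}

\paragraph{The exact law.} Our first main result shows that a layer with fewer than about $m^t$ heads gains nothing by departing from $\yt$.

\begin{thm}[Heads versus gradient steps]\label{thm:heads}
Fix an integer $t\ge1$.
\begin{enumerate}[(i)]
\item Let $F$ be an attention layer with $\LL(F)=O(1)$, whose number of heads, score range and magnitude satisfy
\begin{equation}\label{eq:budget}
HJ\,\log m\,\log(mW)=o(m^t).
\end{equation}
Then
\begin{equation}\label{eq:pyth}
\LL(F)=\RR_t+\E\big(F-\yt\big)^2+o(1).
\end{equation}
\item There is an attention layer with $H=O(m^{t-1})$, $J=1$ and $W\le m^{2t}$ such that $\E(F-\yt)^2\to0$. Its scores do not depend on the labels, and its values are linear in them.
\end{enumerate}
\end{thm}
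\begin{proof} See Appendix~\ref{app:heads}. \end{proof}

Combining the two parts gives the optimal loss and identifies the minimizer.

\begin{cor}[The staircase]\label{cor}
Fix a non-integer $\kappa>0$ and let $t=\lceil\kappa\rceil$. Suppose $W\ge m^{2t}$ and $J\log W=m^{o(1)}$. Among layers with at most $m^\kappa$ heads, score range $J$ and magnitude $W$, the infimum of the loss tends to $\RR_t$. Every such layer with $\LL(F)\to\RR_t$ satisfies $\E(F-\yt)^2\to0$.
\end{cor}

For example, when $\alpha=1$ and $\tau$ is small, \eqref{eq:R} gives $\RR_t\approx1/(t+1)$. A constant number of heads achieves loss about $1/2$. Reaching $1/3$ takes about $m$ heads, and reaching $1/4$ takes about $m^2$.

\subsection{The trained model on unseen prompts}

In the model \eqref{eq:source}, the value of an example does not depend on its token, so the construction in Theorem~\ref{thm:heads}(ii) does not apply directly. The law nevertheless survives, up to an additive constant in the exponent.

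\begin{thm}[Head complexity and training]\label{thm:source}
Let $K=m^3$, fix $t\ge1$, and consider the model \eqref{eq:source}.
\begin{enumerate}[(i)]
\item Suppose $H\le m^{t-3-\delta}$ for a fixed $\delta>0$, and $|w_{h,k}|\le\exp(m^{o(1)})$. Then $\liminf\LL(F)\ge\RR_t$, whatever the token vectors and the matrices $\mQ_h$.
\item If the tokens are linearly independent, then $O(m^{t+2})$ heads with $|w_{h,k}|\le m^{O(1)}$ achieve $\LL(F)\to\RR_t$.
\item Suppose the tokens are linearly independent and $H\ge m^{15t}$. Initialize $w_{h,k}=0$ and $\mQ_h=\beta\bm G_h$, where the $\bm G_h$ have independent standard Gaussian entries. Run GD on the population loss given $f$, with learning rates $\eta_Q$ for the $\mQ_h$ and $\eta_w$ for the $w_{h,k}$. For almost every draw of the $\bm G_h$ there are $\beta,\eta_Q,\eta_w>0$ and $T$, none depending on $f$, such that the $T$-th iterate has loss at most $\RR_t+o(1)$.
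\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:source}. \end{proof}

Fix a small $\varepsilon>0$ and let $m\to\infty$. By Proposition~\ref{prop} and parts (i) and (ii), the least number of heads that achieves loss $\RR_\infty+\varepsilon$ satisfies
\[
\log_m H=\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(1),
\]
where the $O(1)$ term does not depend on $\varepsilon$. By part (iii), training needs an exponent larger by at most a constant factor. With fixed prompt tokens, $N=O(m)$ heads suffice for every $\varepsilon$ \cite{yang}.

\subsection{The effect of an MLP}

For $\gamma\in(0,1)$, call a block \emph{$\gamma$-diffuse} if, outside a negligible event, no head gives a prompt position attention weight above $m^{-\gamma}$. The weight on position $0$ is unrestricted. The condition holds for some $\gamma$ whenever the scores are at most $c\log m$ in absolute value with $c<1/2$. Diffuse attention is also the regime found in the analysis of training for in-context regression in \cite{chen}.

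\begin{thm}[Size of a transformer block]\label{thm:block}
\leavevmode
\begin{enumerate}[(i)]
\item Fix $\kappa\ge1$, $\gamma\in(0,1)$ and an integer $t\ge306\kappa^2/\gamma$. Every $\gamma$-diffuse block of size at most $m^\kappa$ satisfies $\liminf\LL(F)\ge\RR_t>\RR_\infty$.
\item For every integer $\ell\ge1$ there is a ReLU block of size $O(m^{3\ell+5})$, $\gamma$-diffuse for all $\gamma<1$, with $\LL(F)\to\RR_{\ell^2}$.
\end{enumerate}
Hence, for fixed $\gamma$ and small fixed $\varepsilon$, the size needed to achieve loss $\RR_\infty+\varepsilon$ is $m^{\Theta(\sqrt{\log(1/\varepsilon)})}$.
\end{thm}
\begin{proof} See Appendix~\ref{app:block}. \end{proof}

\subsection{Further interpretation}

\paragraph{Why does each step cost a factor of $m$?} The softmax denominator lets a few heads multiply averages over the prompt. Step $t+1$ involves $\vx_0^\top\mS^t\mX^\top\vy$, which is a sum of $m^t$ such products. For the converse, we show that a predictor can improve on $\yt$ only by correlating with a sum over paths through $t+1$ examples. Split the prompt into two parts. The paths that alternate between the parts form a kernel spread over about $m^t$ singular directions, while a head has only logarithmic approximate rank, or its square.

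\paragraph{Why does an MLP give a square?} With size $m^{O(\ell)}$, attention computes path segments of length $\ell$, and the hidden layer joins $\ell$ segments. Theorem~\ref{thm:block}(i) shows that no other use of a diffuse block does better by more than a constant factor in the number of steps.

\paragraph{Which template is preferred?} By Corollary~\ref{cor}, the best layer predicts with the coefficient vector $\pi(\mS)\mX^\top\vy$, for an explicit polynomial $\pi$ of degree $\lfloor\log_mH\rfloor$. This holds even though its scores and values may be arbitrary nonlinear functions of the labels. The number of heads acts as a stopping time for ridge regression.

\section{Conclusion}

On prompts with fresh tokens, one attention layer buys one gradient step for each factor of $m$ in its number of heads, and an MLP squares the number of steps up to constants. Several questions remain open. Theorem~\ref{thm:block}(i) does not cover concentrated attention, or a normalization between the attention and the MLP. Theorem~\ref{thm:source}(iii) keeps the key-query matrices near their initialization and gives no bound on the training time. We do not know whether GD attains the sharp exponent.

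\appendix

\section{Proof Preparation}

\subsection{Summary of key notation}

Let $\mu$ be the largest multiplicity of an index among $k_0,\dots,k_N$, and let $\mathcal E=\{\norm{\vy}_\infty\le\log m\}$. Given $f$ and the indices, each $y_i$ is $\mathcal N(0,1+\tau)$. Hence $\mathcal E^c$ is negligible, and $\norm{\vy}_\infty^2$ has conditional mean $O(\log m)$. A bar denotes an average over the $N$ examples, as in $\overline{gy}=\frac1N\sum_ig(k_i)y_i$. The averaged functions may depend on $f$ and on the query.

\paragraph{Paths.} A \emph{path of length $n$} is a sequence $(a_1,i_1,\dots,a_n,i_n)$ of coordinates $a_j\in[m]$ and positions $i_j\in[N]$ such that $a_1,\dots,a_n$ are distinct and $k_0,k_{i_1},\dots,k_{i_n}$ are distinct. With $i_0=0$, its weight is $\prod_{j=1}^nx_{i_{j-1},a_j}x_{i_j,a_j}$. Let the $i$-th entry of $\tilde\vp_{n-1}\in\R^N$ be the total weight of the paths of length $n$ with $i_n=i$. The \emph{path polynomial} is
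\[
P_n=\langle\tilde\vp_{n-1},\vxi\rangle .
\]
A \emph{coloring} $\chi$ gives a color in $[n]$ to each coordinate, each position in $[N]$ and each token. Let $P_n^\chi$ be the part of $P_n$ formed by the paths in which $a_j$, $i_j$ and $k_{i_j}$ have color $j$ for every $j$. A uniformly random coloring keeps a given path with probability $n^{-3n}$, so
\begin{equation}\label{eq:color}
P_n=n^{3n}\,\E_\chi P_n^\chi .
\end{equation}

\paragraph{Box norms.} Fix $\chi$ and $r\ge2$, and condition on $\FF=(f,\vl,k_0)$. Party $c\in[r]$ holds the list $T_c$ of pairs $(k_i,\xi_i)$ at the positions whose color is $c$ modulo $r$. These lists are independent, and $y_i$ is a function of $(k_i,\xi_i)$. With independent copies $T_c^0,T_c^1$ of each list, define
\[
\norm{P}_{\square,r}^{2^r}=\E\Big[\prod_{\omega\in\{0,1\}^r}P(T_1^{\omega_1},\dots,T_r^{\omega_r})\ \Big|\ \FF\Big].
\]
We use two standard inequalities. First, if each $g_c$ is complex valued, bounded by $1$, and does not depend on $T_c$, then $r$ applications of Cauchy--Schwarz give (cf.\ \cite{bns})
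\begin{equation}\label{eq:cs}
\big|\E[P\,g_1\cdots g_r\mid\FF]\big|\le\norm{P}_{\square,r}.
\end{equation}
Second, $\norm{P}_{\square,2}^4$ is the sum of the fourth powers of the singular values of the kernel $P(T_1,T_2)$. If the kernel $G(T_1,T_2)$ has rank at most $R$, von Neumann's trace inequality and H\"older's inequality give
\begin{equation}\label{eq:schatten}
\big|\E[GP\mid\FF]\big|\le R^{1/4}\,\E[G^2\mid\FF]^{1/2}\norm{P}_{\square,2}.
\end{equation}

\subsection{Auxiliary lemmas}

The following lemmas are proved in Appendix~\ref{app:lemmas}. All bounds are uniform in $\chi$.

\begin{lm}[Path expansion]\label{lm:paths}
Fix integers $s,s',q\ge0$ and $j,n\ge1$.
\begin{enumerate}[(a)]
\item $\E[\mu^q\ind\{\mu>j\}]=O(m^{1-2j})$ and $\E\norm{\mX}_2^q=O(1)$.
\item $\E(P_n^\chi)^2=O(1)$. If $\mathcal B$ is negligible, then $\E[(P_n^\chi)^2\ind_{\mathcal B}]=O(m^{-c})$ for every $c$.
\item $\E\norm{\vp_s-\tilde\vp_s}_2^2\to0$. Also $\E\langle\vp_s,\vp_{s'}\rangle\to\alpha^{s+1}\ind\{s=s'\}$ and $\E\langle\vq_s,\vq_{s'}\rangle\to\alpha^s\ind\{s=s'\}$.
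\end{enumerate}
\end{lm}

\begin{lm}[Reduction to paths]\label{lm:reduction}
If a predictor satisfies $\LL(F)=O(1)$ and $\max_\chi|\E[FP_{t+1}^\chi]|\to0$, then \eqref{eq:pyth} holds.
\end{lm}

\begin{lm}[Box norm of the path polynomial]\label{lm:box}
For fixed $n\ge r\ge2$,
\[
\big(\E\norm{P_n^\chi}_{\square,r}^{2^r}\big)^{1/2^r}=O\big(m^{-\lfloor n/r\rfloor/4}\big),\qquad \E\norm{P_n^\chi}_{\square,2}^4=O\big(m^{-(n-1)}\big).
\]
\end{lm}

\begin{lm}[Softmax multiplies averages]\label{lm:product}
Fix integers $s\ge0$ and $D\ge1$. Let $g_1,\dots,g_s$ be functions of the token, bounded by $1$, and let $u$ be a function of the token and its label. There is a layer with $O(1)$ heads whose output is $\bar u\,(\bar g_1\cdots\bar g_s+O(m^{-D}))$ on every prompt. Its prompt scores are $O(1/m)$ and do not depend on the labels. Its values are $u$ times label-independent factors of size $O(m^s)$.
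\end{lm}

We also use the polarization identity
\begin{equation}\label{eq:polar}
z_1\cdots z_s=\frac1{2^ss!}\sum_{\epsilon\in\{\pm1\}^s}\epsilon_1\cdots\epsilon_s\,(\epsilon_1z_1+\dots+\epsilon_sz_s)^s .
\end{equation}

\section{Proof of Theorem~\ref{thm:heads}}\label{app:heads}

For part (i), we approximate the layer by a kernel of low rank and apply Lemmas~\ref{lm:reduction} and~\ref{lm:box}. Fix a coloring, take $r=2$, and write $P=P_{t+1}^\chi$. We may assume that both parties hold a prompt position, since otherwise $P=0$.

\paragraph{Step 1: a head has low approximate rank.} Condition on $\FF$ and work on $\mathcal E$. Give position $0$ to party $2$. For one head, let $\Lambda_c=\log\sum e^{z_i}$ and $U_c=\sum e^{z_i-\Lambda_c}u_i$, with sums over the positions of party $c$. Then $|U_c|\le W$, and the head equals
\begin{equation}\label{eq:sigmoid}
U_2+\sigma(\Lambda_1-\Lambda_2)(U_1-U_2),\qquad \sigma(z)=\frac1{1+e^{-z}} .
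\end{equation}
The number $\Lambda_1$ exceeds the largest score of party $1$ by at most $\log N$. Its possible values are therefore covered by $O(J\log m)$ disjoint intervals $I$ of length at most one. Let $z_I$ be their midpoints.

On the strip $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^{-z}\ge0$, so $\sigma$ is analytic and bounded by $1$. Cauchy's estimate gives $|\sigma^{(j)}|/j!\le1$ on the real line. Thus, for every value of $\Lambda_2$,
\[
\Big|\sigma(\Lambda_1-\Lambda_2)-\sum_I\sum_{j<D}\ind\{\Lambda_1\in I\}(\Lambda_1-z_I)^j\,\frac{\sigma^{(j)}(z_I-\Lambda_2)}{j!}\Big|\le2^{1-D}.
\]
Each term in the double sum is a function of $T_1$ times a function of $T_2$, and so is $\ind_{\mathcal E}$. Take $D=\lceil\log_2(4mHW)\rceil$, substitute in \eqref{eq:sigmoid}, multiply by $\ind_{\mathcal E}$, and sum over the heads. We obtain a kernel $G$ with $|G-F\ind_{\mathcal E}|\le1/m$ everywhere. By \eqref{eq:budget}, which also gives $H\le m^t$ for large $m$, its rank is at most
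\[
R=O\big(HJ\log m\,\log(mHW)\big)=o(m^t).
\]

\paragraph{Step 2: low rank implies small correlation.} Since $\LL(F)=O(1)$, both $\E F^2$ and $\E G^2$ are $O(1)$. By \eqref{eq:schatten}, H\"older's inequality and Lemma~\ref{lm:box},
\[
|\E[GP]|\le R^{1/4}(\E G^2)^{1/2}\big(\E\norm{P}_{\square,2}^4\big)^{1/4}=O\big((R/m^t)^{1/4}\big)\to0 .
\]
By Lemma~\ref{lm:paths}(b),
\[
|\E[(F-G)P]|\le m^{-1}\E|P|+(\E F^2)^{1/2}\,\E[P^2\ind_{\mathcal E^c}]^{1/2}\to0 .
\]
Both bounds are uniform in $\chi$, so Lemma~\ref{lm:reduction} proves part (i).

\paragraph{Step 3: the construction.} The predictor $\yt$ is a fixed linear combination of the quantities $\vx_0^\top\mS^s\mX^\top\vy$ with $s<t$. For $s=0$ this quantity is $N\,\overline{(\vx_0^\top\vx)y}$. For $s\ge1$ it is
\[
N^{s+1}\sum_{a_1,\dots,a_s\in[m]}\overline{(\vx_0^\top\vx)x_{a_1}}\cdot\overline{x_{a_1}x_{a_2}}\cdots\overline{x_{a_{s-1}}x_{a_s}}\cdot\overline{x_{a_s}y}.
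\]
So $\yt$ is a linear combination, with coefficients $O(m^t)$, of $O(m^{t-1})$ products
\begin{equation}\label{eq:products}
\overline{g_0y}\cdot\bar g_1\cdots\bar g_s,\qquad s<t,\quad |g_j|\le1 .
\end{equation}
Apply Lemma~\ref{lm:product} to each, with $u=g_0y$ and $D=2t$. The total error is $O(\norm{\vy}_\infty/m)$, and the magnitude is $O(m^{2t-1}\log m)$. This proves part (ii). \qed

\section{Proof of Theorem~\ref{thm:source}}\label{app:source}

For a given head and query, the model \eqref{eq:source} has at most $K$ possible scores. So $J\le m^3$ and $\log W\le m^{o(1)}$. Part (i) follows from Theorem~\ref{thm:heads}(i), applied along any subsequence with bounded loss.

For the other parts, linear independence lets us prescribe all the scores $\vv_l^\top\mQ_h\vv_k$ freely. We can therefore treat each query separately.

\paragraph{Step 1: heads differentiate polynomials.} Let $\nu_k$ be the fraction of examples with token $k$, so that $\bar g=\sum_kg(k)\nu_k$. For a polynomial $\Phi$ in $\nu_1,\dots,\nu_K$, define the predictor
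\[
\mathcal T\Phi=\frac1N\sum_{i=1}^N(y_i-\bar y)\frac{\partial\Phi}{\partial\nu_{k_i}} .
\]
In particular $\mathcal T(\bar g^j)=j\,\overline{g(y-\bar y)}\,\bar g^{j-1}$. For small $\eta$, the head with scores $\log(1+\eta g)$ and values $y_i$ outputs
\begin{equation}\label{eq:potential}
\bar y+\frac{\eta\,\overline{g(y-\bar y)}}{1+\eta\bar g}=\bar y+\sum_{j\ge1}\frac{(-1)^{j-1}\eta^j}{j}\,\mathcal T(\bar g^j).
\end{equation}

\paragraph{Step 2: a polynomial for $\yt$.} By Hermite interpolation there is a polynomial $\psi$ of degree at most $4t+1$ with $\psi(j)=0$ and $\psi'(j)=1$ for $j=0,\dots,2t$. In the expansion of $\yt$, replace each product \eqref{eq:products} by
\[
\Big(\frac1N\sum_{k=1}^Kg_0(k)\,\psi(N\nu_k)\Big)\,\bar g_1\cdots\bar g_s .
\]
Call the resulting polynomial $\Phi$. Its degree is at most $5t$. We claim that
\begin{equation}\label{eq:Phi}
\E\big(\mathcal T\Phi-\yt\big)^2\to0 .
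\end{equation}

If $\mu\le2t$, then $\psi(N\nu_k)=0$ and $\psi'(N\nu_k)=1$ for all $k$. The product rule then gives $\mathcal T\Phi=\langle\vb_t,\vy-\bar y\bm1\rangle$. On every prompt, both sides of this equation are $O(m^{2t-1}\mu^{4t+1}\norm{\vy}_\infty)$, because at most $N$ of the $\nu_k$ are nonzero. By Lemma~\ref{lm:paths}(a), their difference has second moment $O(m^{4t-2}\,m^{1-4t}\log m)\to0$.

It remains to bound $\bar y\langle\vb_t,\bm1\rangle$. Given $f$ and the indices, $\bar y^2$ has mean at most $(\norm{\mX}_2^2+\tau)/N$. Also $\langle\vb_t,\bm1\rangle=\vx_0^\top\bm e$, where $\bm e$ depends only on $\mX$ and $\norm{\bm e}_2^2=O(N(1+\norm{\mX}_2)^{4t})$. Given $\mu=1$, the vector $\vx_0$ is independent of $\mX$ with covariance $\mI/m$, so this event contributes $O(1/m)$ to the second moment. The event $\mu>1$ contributes $O(\E[(1+\norm{\mX}_2)^{4t+2}\ind\{\mu>1\}])$, which tends to zero by Lemma~\ref{lm:paths}(a). This proves \eqref{eq:Phi}.

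\paragraph{Step 3: part (ii).} Each $\nu_k$ is the average of an indicator. By \eqref{eq:polar}, $\Phi$ is therefore a combination of $O(Km^{t-1})$ powers $\bar g^j$, with $1\le j\le5t$, $|g|\le5t$ and coefficients $m^{O(1)}$. By \eqref{eq:potential} with $\eta=l/m$, two heads compute $\overline{g(y-\bar y)}/(1+l\bar g/m)$, one of them being the uniform head $\bar y$. By \eqref{eq:vander} below, $O(1)$ heads with polynomially bounded weights then compute $\mathcal T(\bar g^j)$ within $O(m^{-D}\norm{\vy}_\infty)$. Taking $D$ large and using \eqref{eq:Phi} proves part (ii).

\paragraph{Step 4: part (iii).} Fix a large $m$, the representation $f$ and the query $k$. Let $\mathsf h(\bm z)$ be the head with token scores $\bm z\in\R^K$ and values $y_i$. It is a smooth function of $\bm z$ with values in the finite-dimensional space of predictors linear in $\vy$. By \eqref{eq:potential} and the chain rule, each $\mathcal T(\bar g^j)$ with $j\le5t$ is a linear combination of the Taylor coefficients of $\mathsf h$ at $\bm 0$ of order at most $5t$. Hence so is $\mathcal T\Phi$.

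At initialization, head $h$ has scores $\beta\bm\zeta_h$ with $\bm\zeta_h=(\vv_l^\top\bm G_h\vv_k)_{l\in[K]}$. These vectors are independent and have densities on $\R^K$. Since $H\ge K^{5t}\ge\binom{K+5t}{5t}$, almost surely no nonzero polynomial of degree at most $5t$ vanishes at all of them. So for each monomial of degree $j\le5t$ there is a linear combination of evaluations at the $\bm\zeta_h$ that equals $1$ on this monomial and $0$ on all other monomials of degree at most $5t$. The same combination of the $\beta^{-j}\mathsf h(\beta\bm\zeta_h)$ converges to the corresponding Taylor coefficient as $\beta\to0$.

There are finitely many queries and representations. So for small $\beta$ and every $f$, the minimum over the weights $w_{h,k}$ of the loss given $f$ exceeds that of $\mathcal T\Phi$ by at most $1/m$. The loss is a convex quadratic in these weights. With $\eta_Q=0$ and small $\eta_w$, GD thus comes within $1/m$ of the minimum after some number $T$ of steps. The $T$-th iterate is continuous in $\eta_Q$, so a small $\eta_Q>0$ adds at most another $1/m$. Averaging over $f$ and using \eqref{eq:Phi} completes the proof. \qed

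\section{Proof of Theorem~\ref{thm:block}}\label{app:block}

For part (i), we show that every hidden unit is close to a combination of the products in \eqref{eq:cs}. We may assume $\LL(F)=O(1)$ by passing to a subsequence. Put
\[
S=m^\kappa,\qquad r=\lceil15\kappa/\gamma\rceil+1\le17\kappa/\gamma,\qquad n=t+1 .
\]
Then $n/r\ge18\kappa$, so $\lfloor n/r\rfloor\ge17\kappa$. Fix a coloring, write $P=P_n^\chi$, and condition on $\FF$.

\paragraph{Step 1: a diffuse head has a concentrated denominator.} For one head and $\theta>0$, let
\[
Z=e^{z_0}/\theta+\sum_{i=1}^N\min\{e^{z_i}/\theta,1\}.
\]
The mean $\E[Z\mid\FF]$ is continuous in $\theta$. Its limit is at least $N$ as $\theta\to0$, and is $0$ as $\theta\to\infty$. Choose $\theta$ so that it equals $m^\gamma/2$, and set $\delta=1-2m^{-\gamma}Z$. The random summands of $Z$ are independent and lie in $[0,1]$. By Bernstein's inequality, $|\delta|\le m^{-\gamma/3}$ except with probability $2\exp(-cm^{\gamma/3})$, for an absolute $c>0$.

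Let $\mathcal G$ be the event that this bound holds for all heads, that $\mathcal E$ holds, and that no prompt position has attention weight above $m^{-\gamma}$. Its complement is negligible.

On $\mathcal G$ no summand of $Z$ is truncated. To see this, suppose the largest prompt score $z_*$ has $e^{z_*}>\theta$. Then $\sum_{i=0}^Ne^{z_i-z_*}\le Z<m^\gamma$, so that position has weight above $m^{-\gamma}$, a contradiction.

\paragraph{Step 2: each term misses a party.} On $\mathcal G$, the head multiplied by $1-\delta^{r-1}$ therefore equals
\begin{equation}\label{eq:lowdeg}
\frac{2m^{-\gamma}}{\theta}\Big(\sum_{i=0}^Ne^{z_i}u_i\Big)\sum_{j=0}^{r-2}\delta^j .
\end{equation}
On the whole probability space, \eqref{eq:lowdeg} is a sum of terms that each depend on at most $r-1$ prompt positions. Each term thus misses some party. Let $A_j'$ be $A_j$ with every head replaced by \eqref{eq:lowdeg}. Then $A_j'=\sum_{c=1}^rA'_{j,c}$, where $A'_{j,c}$ does not depend on $T_c$. On $\mathcal G$,
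\[
|A_j|\le S^2,\qquad|A_j-A_j'|\le S^2m^{-\gamma(r-1)/3}\le S^{-3}.
\]

\paragraph{Step 3: expand the activations.} Extend $\phi_j$ from $[-S^2,S^2]$ by reflection to an $S$-Lipschitz function $\psi_j$ of period $4S^2$. Then $|\psi_j|\le2S^3$. Parseval's identity for $\psi_j'$ gives $\sum_{l\in\mathbb Z}l^2|\widehat\psi_j(l)|^2=O(S^6)$, so $\sum_l|\widehat\psi_j(l)|=O(S^3)$ by Cauchy--Schwarz.

Let $G=\sum_j\psi_j(A_j')$. It is a combination of the functions $\prod_c\exp(2\pi\mathrm i\,lA'_{j,c}/(4S^2))$, with coefficients of total absolute value $O(S^4)$. By \eqref{eq:cs} and Lemma~\ref{lm:box},
\[
|\E[GP]|=O(S^4)\,\E\norm{P}_{\square,r}=O(m^{4\kappa-17\kappa/4})\to0 .
\]
We have $|F-G|\le1/S$ on $\mathcal G$, and $|G|\le2S^4$ everywhere. Lemma~\ref{lm:paths}(b) then gives $\E[(F-G)P]\to0$. These bounds are uniform in $\chi$, and Lemma~\ref{lm:reduction} proves part (i).

\paragraph{Step 4: the construction.} Let $t=\ell^2$. Write each $s<t$ as $s_1+\dots+s_\ell$ with $0\le s_j\le\ell$. Then
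\[
\vx_0^\top\mS^s\mX^\top\vy=\sum_{a_0,\dots,a_\ell\in[m]}x_{0,a_0}\,(\mS^{s_1})_{a_0a_1}\cdots(\mS^{s_\ell})_{a_{\ell-1}a_\ell}\,(\mX^\top\vy)_{a_\ell}.
\]
By \eqref{eq:polar}, $\yt$ is a combination with bounded coefficients of $O(m^{\ell+1})$ powers $B^{\ell+2}$, where each $B$ is a signed sum of $\ell+2$ such factors.

The first and last factors are each computed exactly by one uniform head. For $s_j\ge1$, an entry of $\mS^{s_j}$ is $N^{s_j}$ times a sum of $m^{s_j-1}$ products of $s_j$ averages. Apply Lemma~\ref{lm:product} with $u=1$ and $D=4\ell+3$. Each $B$ is then computed within $O(m^{-2\ell-3})$ by a layer with $O(m^\ell)$ heads and magnitude $O(m^{2\ell})$. Pooling the heads of all these layers gives $O(m^{2\ell+1})$ shared heads. Their prompt scores are $O(1/m)$, so all attention weights are $O(1/m)$.

All the $B$ are $O((1+\norm{\mX}_2)^{2\ell}(1+\norm{\vy}_2))$. By Lemma~\ref{lm:paths}(a), they all lie in $[-m/2,m/2]$ outside a negligible event. Interpolate $z^{\ell+2}$ linearly on $[-m,m]$ with mesh $m^{-2\ell-3}$, and extend by constants. The interpolant is a constant plus $O(m^{2\ell+4})$ ReLU units with coefficients $O(m^{\ell+1})$ and thresholds in $[-m,m]$.

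Applying the interpolant to each layer gives a block of size $O(m^{3\ell+5})$. Outside the negligible event, each power has error $O(m^{-\ell-2})$, so the total error is $O(1/m)$. The output is always $m^{O(1)}$, and $\yt$ has polynomially bounded fourth moment. Hence $\E(F-\yt)^2\to0$, which proves part (ii). The last assertion of the theorem follows from $\RR_t-\RR_\infty\asymp\rho^t$. \qed

\section{Proof of Key Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lm:paths}}

\paragraph{Part (a).} A union bound gives $\PP(\mu>j)\le(N+1)\,((N+1)/K)^j$ for all $j\ge1$. Since $(N+1)/K=O(m^{-2})$, summing this tail proves the first claim. Given the indices, $\norm{\mX}_2\le\sqrt\mu\norm{\mX'}_2$, where $\mX'$ keeps one row for each token in the prompt. The entries of $\sqrt m\mX'$ are independent signs. By \cite[Theorem 4.4.5]{vershynin},
\begin{equation}\label{eq:norm}
\PP\big(\norm{\mX'}_2>C(1+z)\big)\le2e^{-mz^2}\qquad(z>0),
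\end{equation}
with $C$ depending only on $\alpha$. This proves the second claim.

\paragraph{Part (b).} Condition on the indices. There are $O(m^{2n})$ paths of length $n$, each with squared weight $m^{-2n}$. Two weights are uncorrelated unless the paths visit the same coordinates and tokens in the same order. So each path is correlated with at most $\mu^n$ paths, and
\begin{equation}\label{eq:second}
\E\big[(P_n^\chi)^2+\norm{\tilde\vp_{n-1}}_2^2\ \big|\ k_0,\dots,k_N\big]=O(\mu^n).
\end{equation}
This gives the first claim. The second follows from $|P_n^\chi|=O(m^n\norm{\vxi}_\infty)$ and Cauchy--Schwarz.

\paragraph{Part (c).} We have $\norm{\vp_s}_2+\norm{\vq_s}_2=O((1+\norm{\mX}_2)^{2s+1})$. By part (a) and \eqref{eq:second}, the event $\mu>1$ contributes $o(1)$ to each expectation in the claim. We therefore condition on $\mu=1$. The entries $x_{i,a}$, $0\le i\le N$, are then independent.

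Let the $a$-th entry of $\tilde\vq_s$ be the sum, over paths of length $s$ that avoid the coordinate $a$, of the weight times $x_{i_s,a}$. Thus $\tilde\vq_0=\vx_0$. Set $\tilde\vp_{-1}=\bm0$. Different paths use different sets of entries, so counting them gives
\begin{equation}\label{eq:orth}
\E\langle\tilde\vp_s,\tilde\vp_{s'}\rangle\to\alpha^{s+1}\ind\{s=s'\},\qquad\E\langle\tilde\vq_s,\tilde\vq_{s'}\rangle\to\alpha^s\ind\{s=s'\}.
\end{equation}
Multiplication by $\mX$ or $\mX^\top$ appends one index to each term. That index is new, or reverses the last step, or returns to an earlier index. Since $x_{i,a}^2=1/m$, these three cases give
\[
\mX\tilde\vq_s=\tilde\vp_s+\frac{m-s}{m}\,\tilde\vp_{s-1}+\bm e_s,\qquad
\mX^\top\tilde\vp_s=\tilde\vq_{s+1}+\frac{N-s}{m}\,\tilde\vq_s+\bm e_s' .
\]
Each term of $\bm e_s$ is a product of $2s+2$ distinct entries. There are $O(m^{2s+1})$ terms over all its coordinates, and a given set of entries arises from $O(1)$ of them. Hence $\E\norm{\bm e_s}_2^2=O(1/m)$. The same holds for $\bm e_s'$, which has $O(m^{2s+2})$ terms of $2s+3$ distinct entries each.

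So $\tilde\vp_s,\tilde\vq_s$ satisfy \eqref{eq:rec} up to errors that vanish in mean square. All these vectors are bounded by $m^{O(1)}$, and by \eqref{eq:norm}, $\norm{\mX}_2=O(1)$ outside a negligible event. Induction on $s$ gives $\E\norm{\vp_s-\tilde\vp_s}_2^2\to0$ and $\E\norm{\vq_s-\tilde\vq_s}_2^2\to0$. Together with \eqref{eq:orth}, this proves part (c). \qed

\subsection{Proof of Proposition~\ref{prop} and Lemma~\ref{lm:reduction}}\label{app:reduction}

\paragraph{The residual.} Set $c_t=0$ and $d_s=c_{s-1}-\alpha c_s$ for $0\le s\le t$. By \eqref{eq:R}, $d_s=c_{s-1}\RR_{t-s}$ for $s\le t$, and $d_s=c_s(\tau+\RR_{t-1-s})=\tau c_s+d_{s+1}$ for $s<t$. The two recursions in \eqref{eq:rec} then give, in turn,
\begin{equation}\label{eq:residual}
\vx_0-\mX^\top\vb_t=\sum_{s=0}^t(-1)^sd_s\vq_s,\qquad
\mX\vx_0-\bm C\vb_t=(-1)^tc_{t-1}\vp_t,
\end{equation}
where $\bm C=\mX\mX^\top+\tau\mI$.

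Let $\Delta=\vl^\top\vx_0-\yt$. Averaging first over $\vl,\vxi$ and then using Lemma~\ref{lm:paths}(c), we get
\begin{align*}
\E[\Delta\,\vl^\top\vx_0]&=\E\langle\vx_0-\mX^\top\vb_t,\vq_0\rangle\to d_0=\RR_t,\\
\E[\Delta\,\langle\vp_s,\vy\rangle]&=(-1)^tc_{t-1}\E\langle\vp_t,\vp_s\rangle\to0\qquad(s<t).
\end{align*}
Hence $\E[\Delta\yt]\to0$ and $\LL(\yt)=\E\Delta^2\to\RR_t$. Expanding the square shows that every square-integrable predictor satisfies
\begin{equation}\label{eq:expand}
\LL(F)=\RR_t+\E(F-\yt)^2-2\,\E[\Delta F]+o(1).
\end{equation}
A $t$-step method is a fixed combination of the $\langle\vp_s,\vy\rangle$ with $s<t$. For it $\E[\Delta F]\to0$, so it cannot improve on $\RR_t$.

\paragraph{Replacing the labels by the noise.} Given $f$ and the indices, $(\vl,\vxi,\vy)$ is jointly Gaussian and $\vy$ has covariance $\bm C$. Let $\mathcal O=(f,k_0,\dots,k_N,\vy)$. By \eqref{eq:residual},
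\[
\E[\Delta\mid\mathcal O]=\widehat y^\star-\yt=(-1)^tc_{t-1}\,\vp_t^\top\bm C^{-1}\vy,\qquad\E[\vxi\mid\mathcal O]=\sqrt\tau\,\bm C^{-1}\vy .
\]
Every predictor is a function of $\mathcal O$, so
\[
\E[\Delta F]=(-1)^tc_{t-1}\tau^{-1/2}\,\E[F\langle\vp_t,\vxi\rangle].
\]
If $\E F^2=O(1)$, Lemma~\ref{lm:paths}(c) lets us replace $\langle\vp_t,\vxi\rangle$ by $P_{t+1}$ with error $o(1)$. Lemma~\ref{lm:reduction} now follows from \eqref{eq:color} and \eqref{eq:expand}.

\paragraph{The limit.} The map in \eqref{eq:R} is strictly increasing and positive on $[0,1]$, and $\RR_1<\RR_0$. So $\RR_t$ decreases strictly to a fixed point $\RR_\infty>0$. The number $\alpha+\tau+\RR_\infty=1+\tau/\RR_\infty$ exceeds both $\alpha$ and $1$, so $\rho<1$. Moreover,
\[
\frac{\RR_t-\RR_\infty}{\RR_{t-1}-\RR_\infty}=\rho\,\frac{\alpha+\tau+\RR_\infty}{\alpha+\tau+\RR_{t-1}} .
\]
This ratio is at most $\rho$, and hence equals $\rho(1-O(\rho^t))$. It follows that $\RR_t-\RR_\infty\asymp\rho^t$. Finally, $c_{t-1}^2\alpha^t\le\rho^t$, so
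\[
0\le\LL(\yt)-\LL(\widehat y^\star)=c_{t-1}^2\,\E[\vp_t^\top\bm C^{-1}\vp_t]\le\alpha\rho^t/\tau+o(1).
\]
Letting $m\to\infty$ and then $t\to\infty$ gives $\LL(\widehat y^\star)\to\RR_\infty$. \qed

\subsection{Proof of Lemma~\ref{lm:box}}

Let $\Omega=\{0,1\}^r$. Expand $\E\norm{P_n^\chi}_{\square,r}^{2^r}$ as a sum over families of colored paths, one for each $\omega\in\Omega$. Call the coordinate $a_j$ \emph{level $2j-1$} of a path, and the token $k_{i_j}$ \emph{level $2j$}. Let $c(j)$ be the party that holds color $j$. Path $\omega$ reads its token at level $2j$ from the \emph{slot} $(i_j,\omega_{c(j)})$, which specifies a position and one of its two copies. Different slots hold independent uniform tokens. For $l\in[2n]$, let $\Pi_l$ be the partition of $\Omega$ that groups the paths agreeing at level $l$.

\paragraph{Step 1: parity.} A path uses one entry of $\vx_0$, and one entry of $f$ between each two consecutive levels. Because of the colors, entries used between different pairs of levels are different. None of them belongs to $\vx_0$, since paths avoid the query token.

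Given the tokens, the expectation over $f$ therefore vanishes unless, for each $l<2n$, \emph{every class of $\Pi_l$ meets every class of $\Pi_{l+1}$ in an even number of elements}. In particular, all classes then have even size. A surviving family contributes $O(m^{-n|\Omega|})$ after averaging over $f$ and the noise. This is a factor $m^{-1/2}$ for each path at each level.

\paragraph{Step 2: counting.} There are $O(1)$ sequences of partitions. Fix one that survives. At an odd level, a class has at most $m$ choices of coordinate. At an even level, a class that uses $s$ distinct slots has $O(N^s)$ choices, and these slots hold the same token with probability $K^{1-s}$. The product is $O(m)$ for $s=1$ and $O(1)$ for $s\ge2$. Different classes use different slots, so these factors multiply.

Call a class at level $2j$ \emph{split} if it contains both values of $\omega_{c(j)}$. It then uses at least two slots. Classes at odd levels are unsplit. Including the normalization from Step 1, an unsplit class $B$ contributes $O(m^{1-|B|/2})$ and a split class contributes $O(m^{-|B|/2})$.

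Give each pair $(\omega,l)$ a cost according to the class of $\omega$ in $\Pi_l$:
\[
\mathrm{cost}(\omega,l)=
\begin{cases}
0&\text{for an unsplit class of size }2,\\
1/4&\text{for an unsplit class of size at least }4,\\
1/2&\text{for a split class.}
\end{cases}
\]
Since $|B|/2-1\ge|B|/4$ when $|B|\ge4$, the sequence of partitions contributes $O(m^{-\Gamma})$, where $\Gamma$ is the total cost.

\paragraph{Step 3: every path pays in every window.} A \emph{window} consists of the levels from $2j$ to $2(j+r-1)$, for some $j\le n-r+1$. Its even levels involve all $r$ parties. Suppose $\omega$ has cost zero throughout a window. At each level it then has a single partner. By the parity condition, this partner is the same at consecutive levels, so it is one element $\omega'\ne\omega$ throughout. None of these classes is split, so $\omega'_c=\omega_c$ for all $r$ parties. This is a contradiction.

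Thus each $\omega$ has cost at least $1/4$ in each window. There are $\lfloor n/r\rfloor$ disjoint windows, so $\Gamma\ge2^r\lfloor n/r\rfloor/4$. This proves the first bound.

For $r=2$ we use all $n-1$ windows. They overlap only at even levels, each of which lies in at most two windows. At an even level a class of size four is all of $\Omega$, and so is split. A positive cost at an even level therefore equals $1/2$, and can be shared between the two windows. Hence $\Gamma\ge4\cdot(n-1)/4=n-1$, which proves the second bound. \qed

\subsection{Proof of Lemma~\ref{lm:product}}

We take $z_0=-\infty$ throughout. For $s=0$, one uniform head suffices. For $s\ge1$, by \eqref{eq:polar} it is enough to compute $\bar u\,\bar g^s$ for a function with $|g|\le s$. The head with scores $\log(1+lg/m)$ and values $u/(1+lg/m)$ outputs $\bar u/(1+l\bar g/m)$.

The Vandermonde system $\sum_{l=1}^{s+D}\beta_l(-l)^j=\ind\{j=s\}$, $0\le j<s+D$, has a solution that does not depend on $m$. Expanding the geometric series gives, uniformly for bounded $\bar g$,
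\begin{equation}\label{eq:vander}
m^s\sum_{l=1}^{s+D}\frac{\beta_l}{1+l\bar g/m}=\bar g^s+O(m^{-D}).
\end{equation}
Multiplying the values of the $l$-th head by $m^s\beta_l$ and summing over $l$ proves the lemma. \qed

\end{document}
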